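\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Analysis of Adaptive Double Exploration\\ for Outlier Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem of finding all arms whose expected reward is at
least $k$ standard deviations above the average of the arms. Zhang, Zhuang,
Zhang and Zhou (2020) solved it with the Adaptive Double Exploration (ADE)
algorithm, which divides its samples between the arms and the unknown
threshold. Their analysis rests on showing that the two kinds of exploration
stay in proportion. We give a shorter proof that needs no such balance: while
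an arm is undecided, its gap limits each kind of exploration separately. The
proof applies to ADE with its original estimators and confidence radii, and
gives both correctness and the full sample complexity bound, with explicit
constants. Its only external ingredient is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

In a \textit{pure exploration} bandit problem, a learner pulls arms in order to
answer a question about their expected rewards. In the \textit{fixed
confidence} setting, the answer must be right with probability $1-\delta$, and
the cost is the number of pulls. The question considered here, due to
\citet{zhuang2017}, is which arms are outliers under the $k$-sigma rule. The
threshold in this rule depends on every arm, so the learner has to estimate it
along with the individual rewards.

The ADE algorithm of \citet{zhang2020} keeps one confidence radius for the
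undecided arms and another for the threshold, and in each round it works on the
larger of the two. Their main result is that, up to logarithms, ADE pays
$1/\Delta_i^2$ for an arm at distance $\Delta_i$ from the threshold, plus a
single term for the threshold itself. The proof first builds the confidence
intervals through six lemmas. It then examines the moments at which ADE
switches between its two kinds of sampling, in order to compare the two radii
and hence the two sample counts. Finally, it bounds the count for the arms and
transfers that bound to the threshold.

In this paper, we prove the same result without the comparison and the
transfer. If arm $i$ is undecided, then the larger radius exceeds $\Delta_i/4$.
This is the radius ADE works on, so whichever sample count is about to grow
must still be small. One inequality thus bounds both counts, and their sum is
the number of rounds. We also obtain the confidence intervals from one short
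lemma. Centering at the true mean reduces the variance estimate to an average
of independent variables plus a small correction, and a single inequality
passes from the variance to the standard deviation without any case analysis.

\section{Related Work}

Classifying arms against a known threshold is the thresholding bandit problem
\citep{locatelli2016}. \citet{zhuang2017} introduced the $k$-sigma threshold
and analyzed two round-robin algorithms for it. \citet{zhu2020} studied a
threshold built from the median and the median absolute deviation, and
\citet{ban2020} defined outliers through the distances between arms. These two
works have different targets and do not give the bound considered here.

The closest work is that of \citet{zhang2020}, which contains the only earlier
proof of this bound that we know. The algorithm, its estimators and radii, and
the two theorems below are theirs. So is the use of the fact that the gap of an
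undecided arm is less than twice the sum of the radii. Estimating the variance
of a conditional mean from a few repeated observations is also familiar in
nested simulation \citep{sun2011}.

Our tools are standard, and our contribution is to show that they suffice for
ADE. Elimination by confidence intervals is treated by \citet{evendar2006}.
Bounding a sample count by noting that it grows only while a radius is large
compared with a gap is the usual argument for UCB \citep{auer2002}. It is
applied to rules that sample the most uncertain contender by
\citet{gabillon2012} and \citet{chen2014}; we apply it with the threshold as
one of the contenders. Drawing all rewards in advance is a textbook device
\citep{lattimore2020}.

\section{Problem Formulation}

There are $n$ arms, indexed by $[n]=\{1,\dots,n\}$. Pulls are independent, and
a pull of arm $i$ returns a reward from a fixed distribution on $[a,b]$ with
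unknown mean $y_i$. Here $0\le a<b$, and we write $R=b-a$. For a given constant
$k\ge0$, put
\[
\mu_y=\frac1n\sum_{i=1}^n y_i,\qquad
\sigma_y^2=\frac1n\sum_{i=1}^n(y_i-\mu_y)^2,\qquad
\theta=\mu_y+k\sigma_y .
\]
Given $\delta\in(0,1)$, the learner must output $O^*=\{i:y_i\ge\theta\}$ with
probability at least $1-\delta$. The gaps are $\Delta_i=|y_i-\theta|$ and
$\Delta_{\min}=\min_i\Delta_i$. The sample complexity bound is finite only when
$\Delta_{\min}>0$. In that case $\sigma_y>0$, since otherwise every $y_i$ would
equal $\theta$.

\section{Algorithms and Results}

We first recall ADE, then establish its confidence intervals, and then state
the two guarantees.

\subsection{The Algorithm}

ADE maintains a set $S_t$ of undecided arms, and each round has one of two
types, labeled $a$ and $\theta$.
\begin{itemize}
\item \textbf{Sequential sample (type $a$).} Every arm in $S_t$ is pulled once.
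We write $y_{i,l}$ for the $l$-th reward obtained from arm $i$ in this way.
\item \textbf{Random sample (type $\theta$).} An arm is drawn uniformly from
$[n]$ and pulled twice. We write $(x_{l,1},x_{l,2})$ for the $l$-th pair
obtained in this way.
\end{itemize}
Let $m_{a,t}$ and $m_{\theta,t}$ count the rounds of each type before round
$t$, so that $m_{a,t}+m_{\theta,t}=t-1$. For $i\in S_{t-1}$, let $\hat y_{i,t}$
be the average of $y_{i,1},\dots,y_{i,m_{a,t}}$. With bars denoting averages
over the first $m_{\theta,t}$ pairs, the threshold is estimated by
\[
V_t=\overline{x_1x_2}-\bar x_1\bar x_2,\qquad
\hat\sigma_t=\sqrt{|V_t|},\qquad
\hat\theta_t=\bar x_1+k\hat\sigma_t .
\]
To define the radii, let
\[
A=\pi\sqrt{\frac{n+4}{3\delta}},\qquad L_t=2\log(At),\qquad
B=(a+3b)R\ \ge\ 3R^2,
\]
\[
\epsilon_t=B\sqrt{\frac{L_t}{2m_{\theta,t}}},\qquad
U_t=\min_{2\le\tau\le t}\{\hat\sigma_\tau^2+\epsilon_\tau\},
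\]
and set
\begin{equation}\label{eq:radii}
r_{a,t}=R\sqrt{\frac{L_t}{2m_{a,t}}},\qquad
r_{\theta,t}=\Big(R+\frac{\sqrt2\,kB}{\sqrt{U_t}}\Big)
\sqrt{\frac{L_t}{2m_{\theta,t}}} .
\end{equation}
These are the radii of Lemmas 4 and 5 in the main text of \citet{zhang2020},
where $L_t$ is written $\log(1/\delta_t)$ and $B$ is written $R'+2bR$ with
$R'=b^2-a^2$. The minimum defining $U_t$ starts at $\tau=2$, the first time at
which a pair is available.

\begin{algorithm}[h]
\caption{Adaptive Double Exploration \citep{zhang2020}}
\begin{algorithmic}[1]
\STATE $S_2\leftarrow[n]$, $S_3\leftarrow[n]$, $O\leftarrow\emptyset$
\STATE Take a random sample in round 1 and a sequential sample in round 2;
$t\leftarrow3$
\WHILE{$S_t\ne\emptyset$}
\STATE Round $t$: take a random sample if $r_{a,t}\le r_{\theta,t}$, and a
sequential sample otherwise
\STATE $t\leftarrow t+1$; recompute the estimates and the radii
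\STATE $S_t\leftarrow\{i\in S_{t-1}:
|\hat y_{i,t}-\hat\theta_t|<r_{a,t}+r_{\theta,t}\}$
\STATE Add each $i\in S_{t-1}\setminus S_t$ to $O$ if
$\hat y_{i,t}>\hat\theta_t$, and declare it normal otherwise
\ENDWHILE
\STATE Return $O$
\end{algorithmic}
\end{algorithm}

\subsection{Construction of Confidence Interval}

We use the following form of Hoeffding's inequality.

\begin{proposition}[\citealp{hoeffding1963}]
Let $X_1,\dots,X_m$ be i.i.d.\ with values in an interval of length $\ell$. For
every $L>0$,
\[
\mathbb P\Big(\Big|\frac1m\sum_{l=1}^mX_l-\mathbb EX_1\Big|
\ge\ell\sqrt{\frac{L}{2m}}\Big)\le2e^{-L}.
\]
\end{proposition}

The next lemma is the only probabilistic step of the analysis.

\begin{lemma}\label{lem:conf}
There is an event $\mathcal A$ of probability at least $1-\delta$ on which, for
every $t\ge3$ reached by the algorithm and every $i\in S_{t-1}$, we have
$U_t\ge\sigma_y^2$ and
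\begin{equation}\label{eq:conf}
\big|(\hat y_{i,t}-\hat\theta_t)-(y_i-\theta)\big|<r_{a,t}+r_{\theta,t}.
\end{equation}
\end{lemma}

\begin{proof}
Draw the infinite sequences $(y_{i,l})_{l\ge1}$ and
$(x_{l,1},x_{l,2})_{l\ge1}$ in advance, and let the algorithm read them in
order. Define
\[
z_l=(x_{l,1}-\mu_y)(x_{l,2}-\mu_y)\in[-R^2,R^2].
\]
Given that the $l$-th pair comes from arm $i$, its entries are independent with
mean $y_i$. Averaging over $i$ gives $\mathbb Ex_{l,1}=\mu_y$ and
$\mathbb Ez_l=\sigma_y^2$.

Consider the $n+2$ i.i.d.\ sequences $(y_{i,l})_l$, $(x_{l,1})_l$ and
$(z_l)_l$, with $\ell=R$, $R$ and $2R^2$ respectively. Let $\mathcal A$ be the
event that, for each sequence and each $m\ge1$, the average of the first $m$
terms differs from its expectation by less than $\ell\sqrt{L_m/(2m)}$. By
Proposition~1,
\[
\mathbb P(\lnot\mathcal A)\le(n+2)\sum_{m\ge1}\frac{2}{A^2m^2}
=\frac{n+2}{n+4}\,\delta<\delta .
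\]

Assume $\mathcal A$. At time $t$ both counts are below $t$, so $L_m$ may be
replaced by $L_t$ in these bounds. In particular,
$|\hat y_{i,t}-y_i|<r_{a,t}$. For $t\ge2$, put
$w=\sqrt{L_t/(2m_{\theta,t})}$. An empirical covariance is unchanged by a
shift, so $V_t=\bar z-(\bar x_1-\mu_y)(\bar x_2-\mu_y)$. As
$|\bar x_2-\mu_y|\le R$,
\begin{equation}\label{eq:var}
|\hat\sigma_t^2-\sigma_y^2|\le|V_t-\sigma_y^2|
\le2R^2w+Rw\cdot R\le\epsilon_t .
\end{equation}
Since this holds at every time from $2$ on, $U_t\ge\sigma_y^2$.

Let $d=|\hat\sigma_t-\sigma_y|$. Both $d\hat\sigma_t$ and $d^2$ are at most
$d(\hat\sigma_t+\sigma_y)$, which is at most $\epsilon_t$ by \eqref{eq:var}.
Hence
\begin{equation}\label{eq:root}
d^2U_t\le(d\hat\sigma_t)^2+d^2\epsilon_t\le2\epsilon_t^2 .
\end{equation}
It follows that $|\hat\theta_t-\theta|\le Rw+kd\le r_{\theta,t}$, and the
triangle inequality gives \eqref{eq:conf}.
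\end{proof}

\subsection{Theoretical Results}

Both theorems hold on the same event $\mathcal A$. Their proofs are
deterministic and appear in the appendix.

\begin{theorem}[Correctness]
With probability at least $1-\delta$, Algorithm 1 misclassifies no arm and, if
$\Delta_{\min}>0$, stops and returns $O^*$.
\end{theorem}

The condition for stopping is implicit in \citet{zhang2020} and cannot be
dropped: by \eqref{eq:conf}, an arm with $y_i=\theta$ is never removed on
$\mathcal A$. For $\Delta_{\min}>0$, define
\[
c=1+\frac{\sqrt2\,kB}{R\sigma_y},\qquad
h_i=\frac{8R^2}{\Delta_i^2},\qquad
\Lambda_i=4\log(6Ac^2h_i),\qquad
\kappa=\max\Big\{1,\frac{k^2}{\sigma_y^2}\Big\}.
\]

\begin{theorem}[Sample Complexity]
Let $\Delta_{\min}>0$. With probability at least $1-\delta$, Algorithm 1 stops
after at most
\begin{equation}\label{eq:explicit}
2n+4+\sum_{i=1}^nh_i\Lambda_i+2c^2\max_{i\in[n]}h_i\Lambda_i
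\end{equation}
pulls. In particular, its sample complexity is
\begin{equation}\label{eq:order}
O\Bigg(\sum_{i=1}^n\frac1{\Delta_i^2}
\log\Big(\sqrt{\frac n\delta}\,\frac{\kappa}{\Delta_i^2}\Big)
+\frac{\kappa}{\Delta_{\min}^2}
\log\Big(\sqrt{\frac n\delta}\,\frac{\kappa}{\Delta_{\min}^2}\Big)\Bigg).
\end{equation}
\end{theorem}

Bound \eqref{eq:order} is Theorem 2 of \citet{zhang2020}. As in the problem
formulation, $a$, $b$ and $k$ are constants, and logarithms inside $O(\cdot)$
are understood to be at least $1$. The hidden constant involves $k$ only in
absorbing the start-up cost $2n+4$, and it is independent of $k$ whenever an
outlier exists. Bound \eqref{eq:explicit} needs none of these conventions.

\paragraph{Comparison with the original proof:}
\citet{zhang2020} argue from the switching rounds that
$r_{\theta,t}\ge r_{a,t}/2$ throughout the run, and deduce
$m_{\theta,t}\le4c^2m_{a,t}$. They bound $m_{a,t}$ at the last sequential round
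of each arm, use the ratio of the counts to control $t$, solve the resulting
inequality with a lemma of \citet{antos2010}, and use the ratio again to bound
$m_{\theta,t}$. Our proof has no switching rounds and no ratio of radii or of
counts. Inequality \eqref{eq:key} treats the two types of round alike, and
$\log x\le\sqrt x$ takes the place of the cited lemma. For the confidence
intervals, \eqref{eq:var} replaces their decomposition of the variance error
into three events, and \eqref{eq:root} replaces their three cases for the size
of $\hat\sigma_t^2/\epsilon_t$. Because $\mathcal A$ concerns sequences drawn
in advance, we also never condition on an adaptively chosen sample count.

\section{Conclusion}

We derived the correctness and the sample complexity of ADE from one
concentration event and one counting argument. The tradeoff between the two
kinds of exploration needs no analysis of its own, since the gap of any
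undecided arm limits both. The proof of \eqref{eq:explicit} uses the constant
$B$ only through $B\ge3R^2$. The guarantees therefore persist if ADE is run
with $B=3R^2$, which depends on the length of the reward interval and not on
its location. We have not addressed whether the factor $\kappa$ is necessary
for every algorithm.

\begin{thebibliography}{99}

\bibitem[Antos et~al.(2010)]{antos2010}
Antos, A.; Grover, V.; and Szepesv\'ari, C. 2010.
Active learning in heteroscedastic noise.
\textit{Theoretical Computer Science} 411:2712--2728.

\bibitem[Auer et~al.(2002)]{auer2002}
Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002.
Finite-time analysis of the multiarmed bandit problem.
\textit{Machine Learning} 47:235--256.

\bibitem[Ban and He(2020)]{ban2020}
Ban, Y., and He, J. 2020.
Generic outlier detection in multi-armed bandit.
In \textit{KDD}. arXiv:2007.07293.

\bibitem[Chen et~al.(2014)]{chen2014}
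Chen, S.; Lin, T.; King, I.; Lyu, M.~R.; and Chen, W. 2014.
Combinatorial pure exploration of multi-armed bandits.
In \textit{NIPS}.

\bibitem[Even-Dar et~al.(2006)]{evendar2006}
Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006.
Action elimination and stopping conditions for the multi-armed bandit and
reinforcement learning problems.
\textit{Journal of Machine Learning Research} 7:1079--1105.

\bibitem[Gabillon et~al.(2012)]{gabillon2012}
Gabillon, V.; Ghavamzadeh, M.; and Lazaric, A. 2012.
Best arm identification: A unified approach to fixed budget and fixed
confidence. In \textit{NIPS}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. 1963.
Probability inequalities for sums of bounded random variables.
\textit{Journal of the American Statistical Association} 58:13--30.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
Lattimore, T., and Szepesv\'ari, C. 2020.
\textit{Bandit Algorithms}. Cambridge University Press.

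\bibitem[Locatelli et~al.(2016)]{locatelli2016}
Locatelli, A.; Gutzeit, M.; and Carpentier, A. 2016.
An optimal algorithm for the thresholding bandit problem.
In \textit{ICML}. arXiv:1605.08671.

\bibitem[Sun et~al.(2011)]{sun2011}
Sun, Y.; Apley, D.~W.; and Staum, J. 2011.
Efficient nested simulation for estimating the variance of a conditional
expectation. \textit{Operations Research} 59:998--1007.

\bibitem[Zhang et~al.(2020)]{zhang2020}
Zhang, X.; Zhuang, H.; Zhang, S.; and Zhou, Y. 2020.
Adaptive double-exploration tradeoff for outlier detection.
In \textit{AAAI}. arXiv:2005.06092.

\bibitem[Zhu et~al.(2020)]{zhu2020}
Zhu, Y.; Katariya, S.; and Nowak, R. 2020.
Robust outlier arm identification.
In \textit{ICML}, 11566--11575.

\bibitem[Zhuang et~al.(2017)]{zhuang2017}
Zhuang, H.; Wang, C.; and Wang, Y. 2017.
Identifying outlier arms in multi-armed bandit.
In \textit{NIPS}, 5204--5213.

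\end{thebibliography}

\appendix

\section{Proof of Theorem 1}

\begin{proof}
Assume $\mathcal A$. An arm $i$ is removed at time $t$ only if
$|\hat y_{i,t}-\hat\theta_t|\ge r_{a,t}+r_{\theta,t}$. By \eqref{eq:conf},
$y_i-\theta$ is then nonzero and has the sign of $\hat y_{i,t}-\hat\theta_t$,
so the arm is classified correctly. The next proof, which uses only
Lemma~\ref{lem:conf}, shows that every arm is removed when $\Delta_{\min}>0$.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}
Assume $\mathcal A$, and put $c_a=1$ and $c_\theta=c$. Since
$U_t\ge\sigma_y^2$, definition \eqref{eq:radii} gives
$r_{j,t}\le c_jR\sqrt{L_t/(2m_{j,t})}$ for both types $j\in\{a,\theta\}$.

Fix an arm $i$ and any round $T\ge3$ with $i\in S_T$. Consider a round $t$ with
$4\le t\le T$, and let $j$ be its type. Arm $i$ was kept in $S_t$, and
$r_{j,t}$ is the larger radius. So by \eqref{eq:conf},
\begin{equation}\label{eq:key}
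\Delta_i<2(r_{a,t}+r_{\theta,t})\le4r_{j,t}
\le4c_jR\sqrt{\frac{L_T}{2m_{j,t}}},
\qquad\text{which gives}\qquad m_{j,t}<c_j^2h_iL_T .
\end{equation}
Thus, in rounds $4,\dots,T$, the count of type $j$ increases only from values
below $c_j^2h_iL_T$. Both counts are at most $2$ after round 3, so
\begin{equation}\label{eq:counts}
m_{a,T+1}\le2+h_iL_T,\qquad m_{\theta,T+1}\le2+c^2h_iL_T .
\end{equation}

These two counts add up to $T$. From $\sigma_y^2\le R^2\le B$ we get
$\Delta_i\le R+k\sigma_y\le cR$, that is, $c^2h_i\ge8$. Also
$1\le L_T\le2\sqrt{AT}$, because $A>4$ and $\log x\le\sqrt x$. Therefore
\[
T\le4+2c^2h_iL_T\le3c^2h_iL_T\le6c^2h_i\sqrt{AT}.
\]
This says that $\sqrt{AT}\le6Ac^2h_i$. Hence $T$ is bounded, so arm $i$ is
eventually removed, and $L_T=4\log\sqrt{AT}\le\Lambda_i$.

Now apply \eqref{eq:counts} at the last round $T$ with $i\in S_T$. Its first
inequality shows that arm $i$ receives at most $2+h_i\Lambda_i$ sequential
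pulls. Its second inequality, for an arm that is removed last, shows that the
whole run contains at most $2+c^2\max_ih_i\Lambda_i$ random samples, each
costing two pulls. Summing gives \eqref{eq:explicit}.

To read off \eqref{eq:order}, note that $A\le5\sqrt{n/\delta}$, that
$c^2\le(1+\sqrt2(a+3b))^2\kappa$, and that $h_i\Lambda_i$ is largest when
$\Delta_i=\Delta_{\min}$. The term $2n+4$ is absorbed by the sum in
\eqref{eq:order} because $\Delta_i\le(1+k)R$. If an outlier exists, then
$\theta\in[a,b]$ and this improves to $\Delta_i\le R$.
\end{proof}

\end{document}
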